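# Asynchronous Distributed Block Balancing and Application to Mean-Square Stabilization

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In asynchronous distributed matrix balancing, a processor owns a group of rows and columns and rescales them separately. This paper asks what happens if it may apply any change of basis to its group, so that the balancing coefficients become noncommuting positive definite matrices. We give such an algorithm for matrices whose block rows and block columns have full rank. For all step sizes in (0,1) and all schedules with bounded delays and idle times, it converges if and only if a block balancing exists. If the matrix is block irreducible, convergence is geometric from every starting point. For fixed step sizes and asynchronism bounds, the time scale is then the inverse spectral gap of the balanced matrix, up to logarithmic factors. The analysis compares the algorithm with a noncommutative consensus process and follows two walkers along one operator product in opposite directions. As an application, we compute the cheapest local damping for a network with multiplicative noise.**

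## I. Introduction

Balancing reduces the Frobenius norm of a matrix by a similarity transformation. For diagonal transformations this is Osborne's preconditioning problem [2], which amounts to equalizing the row and column sums of the squared moduli of the entries. Mai and Battou [1] solve it on a network of processors that work with outdated information. They prove geometric convergence by writing the logarithm of their iteration as a consensus process.

A processor in [1] may own many rows and columns, yet it only rescales them one at a time. It could change basis on the whole group without contacting any new processor, and the norm can then be smaller by an arbitrarily large factor (Example 1). This suggests the following question.

*Does asynchronous balancing still converge when the coefficients are matrices, and how fast?*

The proof in [1] does not carry over. The matrix exponential does not preserve order, so logarithmic coordinates lose their monotonicity. The consensus weights also become linear maps on matrices, which have no smallest positive entry.

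*Our Contributions:* We work in exact arithmetic, with full-rank block rows and columns, bounded delays and bounded idle times.

(i) We give a matrix-valued algorithm that reduces to that of [1] for $1\times1$ blocks. It converges if and only if a block balancing exists (Theorem 3).

(ii) For block irreducible matrices we prove an explicit global geometric rate (Theorem 1). The matrix enters only through the spectral gap $\gamma$ of its balanced form and the logarithm of a smallest stationary weight. The time bound is nearly linear in $1/\gamma$, with no other dependence on the number or size of the blocks. For fixed step sizes it is exponential in the delay bound, and this is unavoidable.

(iii) We show that block balancing solves a matrix version of the curing problem in [1].

Section II discusses earlier work and Section III sets up the problem. The algorithm and its analysis are in Section IV. Section V contains the application, and Section VI gives two examples.

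## II. Related Work

For diagonal balancing without delays, near-linear running times with polynomial dependence on $1/\epsilon$ are known for random [3] and cyclic [4] updates. The algorithm of [1] is partially asynchronous in the sense of [5]. Its rate bound comes from [6] and deteriorates exponentially with the number of nodes. Spectral bounds for asynchronous linear iterations are available under random activation [7], [8]. Our schedules are arbitrary.

Block balancing is norm minimization on an orbit of quiver representations, for which existence is classical [9], [10]. Centralized algorithms for such problems and for operator scaling appear in [11], [12]. Linear convergence of an operator scaling flow under a spectral condition on the input is proved in [13]. Consensus on positive definite matrices was studied through Hilbert's metric in [14]. We know of no earlier analysis of block balancing with delays.

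Several ideas below are borrowed. The reduction of balancing to consensus is from [1]. Reversibility was used in [15] to make two walkers meet despite an adversarial scheduler. Our operator products are the quantum trajectories of [16], and our maximal inequality is the Rademacher–Menshov argument [17].

## III. Preliminaries

### A. Notation and terminology

The conjugate transpose is $A^\dagger$, the Frobenius norm is $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. For $P,Q\succ0$ and $\alpha\in[0,1]$, let
$$P\#_\alpha Q=P^{1/2}(P^{-1/2}QP^{-1/2})^\alpha P^{1/2}.$$
This mean commutes with congruences and with inversion, and $P\#_\alpha Q\preceq(1-\alpha)P+\alpha Q$. Moreover, $R^{-1}\#_{1/2}C$ is the unique positive definite solution of $XRX=C$ [18].

### B. Problem Statement and Variational Reformulation

Let $A=[A_{ij}]_{i,j=1}^N$ have complex blocks of size $n_i\times n_j$, with $\sum_in_i\ge2$. Let $\mathcal H$ be the space of block diagonal Hermitian matrices $X=\mathrm{diag}(X_1,\dots,X_N)$. A positive definite $X\in\mathcal H$ *balances* $A$ if $B=X^{1/2}AX^{-1/2}$ satisfies
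$$\textstyle\sum_jB_{ij}B_{ij}^\dagger=\sum_jB_{ji}^\dagger B_{ji}\qquad\text{for all } i.\tag{1}$$
Equivalently, $X_iR_i(X)X_i=C_i(X)$ for all $i$, where
$$\textstyle R_i(X)=\sum_jA_{ij}X_j^{-1}A_{ij}^\dagger,\qquad C_i(X)=\sum_jA_{ji}^\dagger X_jA_{ji}.$$

A family of subspaces $\mathcal U_i\subseteq\mathbb C^{n_i}$ is *invariant* if $A_{ij}\mathcal U_j\subseteq\mathcal U_i$ for all $i,j$. We call $A$ *block irreducible* if only the zero family and the full family are invariant. For $1\times1$ blocks this is strong connectivity.

*Lemma 1 ([9], [10]):* A balancing exists if and only if the full family is a direct sum of minimal nonzero invariant families. The balancings are exactly the minimizers of
$$F(X)=\|X^{1/2}AX^{-1/2}\|_F^2.$$
If $A$ is block irreducible, the balancing is unique up to a scalar.

*Assumption 1:* The $i$-th block row and the $i$-th block column of $A$ have rank $n_i$, for every $i$.

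This makes $R_i(X)$ and $C_i(X)$ positive definite. It holds automatically when $A$ is block irreducible.

### C. Problem Decomposition

Processor $i$ stores block row $i$ and block column $i$, and maintains $X_i$. It communicates with processor $j$ if $A_{ij}$ or $A_{ji}$ is nonzero. It updates in a set $\mathcal T_i$ of time slots, using the values
$$X^{(i)}_j(t)=X_j(t-\tau_j^{(i)}(t)).$$

*Assumption 2:* Every $T_0$ consecutive slots contain an element of each $\mathcal T_i$, and all delays lie in $\{0,\dots,T_1\}$.

The *window at $t$* is the set of slots $t-T_1,\dots,t$.

## IV. Algorithm and Convergence Analysis

### A. Algorithm Description

**Algorithm 1: Asynchronous Distributed Block Balancing**

1. Choose $\alpha_i\in(0,1)$ and arbitrary $X_i(t)\succ0$ on the window at $0$.
2. For $t=0,1,\dots$, each processor $i$ with $t\in\mathcal T_i$ computes
$$\tilde X_i(t)=R_i(X^{(i)}(t))^{-1}\#_{1/2}\,C_i(X^{(i)}(t)),\qquad X_i(t+1)=X_i(t)\#_{\alpha_i}\tilde X_i(t),$$
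and sends the result to its neighbors.
3. Every other processor keeps $X_i(t+1)=X_i(t)$.

For $1\times1$ blocks the update is $x_i^{1-\alpha_i}(C_i/R_i)^{\alpha_i/2}$. This is the algorithm of [1] applied to $a_{ij}=|A_{ij}|^2$.

### B. Convergence Analysis

Let $X^*$ be a balancing and $B$ the balanced matrix. Multiplying $A$ by a scalar does not affect the algorithm, so we take $\|B\|_F=1$. Let $\Pi_i\succ0$ be the common value in (1) and $\Pi=\mathrm{diag}(\Pi_i)$. Then $\operatorname{tr}\Pi=1$, and the least eigenvalue $\pi_{\min}$ of $\Pi$ is at most $1/2$. The *spectral gap* is
$$\gamma=\min\left\{\frac{\|ZB-BZ\|_F^2}{2\operatorname{tr}(\Pi Z^2)}\;:\;0\ne Z\in\mathcal H,\ \operatorname{tr}(\Pi Z)=0\right\}.$$
If $Z$ commutes with $B$, its eigenspaces are invariant families. Hence $\gamma>0$ when $A$ is block irreducible.

We measure the error by $\kappa(t)\ge1$, the ratio of the largest to the smallest eigenvalue of $(X^*)^{-1}X(s)$ as $s$ ranges over the window at $t$. Put
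$$T=T_0+T_1,\qquad\alpha=\min_i\alpha_i,\qquad\theta=\min_i(1-\alpha_i)^{T_1+1}.$$
When $\gamma>0$, let $m$ be the least even integer with $m\ge1+\gamma^{-1}\log(1/\pi_{\min})$, and set
$$k_0=\Big\lceil\frac{10(m+1)T}{\alpha}\Big\rceil,\quad\Lambda=\Big\lceil\frac{33k_0T}{\alpha}\Big\rceil,\quad J=\lceil\log_2(4k_0)\rceil,\quad c=\frac{\theta}{128(J+3)^2}.$$

*Theorem 1:* Let $A$ be block irreducible and let Assumption 2 hold. Then, for all $t\ge0$,
$$\kappa(t)-1\le(\kappa(0)-1)\,e^{-c\lfloor t/\Lambda\rfloor},$$
and there is $\rho>0$ with $\kappa(t)^{-1}\rho X^*\preceq X(t)\preceq\kappa(t)\rho X^*$. In particular, for $\epsilon\le1/2$, we have $\kappa(t)\le1+\epsilon$ after
$$O\!\left(\frac{T^2}{\alpha^2\theta}\;m\log^2\!\Big(\frac{mT}{\alpha}\Big)\log\frac{\kappa(0)}{\epsilon}\right)\tag{2}$$
slots, where $m=O(\gamma^{-1}\log(1/\pi_{\min}))$ and the implied constants are absolute.

The proof compares Algorithm 1 with one fixed linear process. A *letter from $i$ to $j$* is either of the matrices $B_{ij}$ and $B_{ji}^\dagger$, if nonzero. They count as separate letters even when equal. The adjoint of a letter from $i$ to $j$ is a letter from $j$ to $i$. Summing over the letters $K$ from $i$, with $j$ the endpoint of $K$, we have $\sum_KKK^\dagger=2\Pi_i$. Define $S:\mathcal H\to\mathcal H$ by
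$$S_i(Z)=\sum_K\int_0^\infty e^{-u\Pi_i}KZ_jK^\dagger e^{-u\Pi_i}\,du.\tag{3}$$
Thus $S_i(Z)$ solves the Lyapunov equation $\Pi_iS_i(Z)+S_i(Z)\Pi_i=\sum_KKZ_jK^\dagger$.

The map $S$ preserves order and fixes $I$, so its spectral radius is one. It is self-adjoint for
$$\langle Y,Z\rangle=\tfrac12\operatorname{tr}((\Pi Y+Y\Pi)Z),$$
and $\langle Z,Z-SZ\rangle=\frac12\|ZB-BZ\|_F^2$. Hence its eigenvalues on the orthogonal complement of $I$ lie in $[-1,1-\gamma]$, and $\gamma\le2$.

The linear process uses the schedule of Algorithm 1. For $t\in\mathcal T_i$,
$$Z_i(t+1)=(1-\alpha_i)Z_i(t)+\alpha_i\tilde Z_i(t),\qquad\tilde Z_i(t)=S_i(Z^{(i)}(t)),\tag{4}$$
and $Z_i(t+1)=Z_i(t)$ otherwise. Its convergence is our main technical result.

*Theorem 2:* Under the hypotheses of Theorem 1, let $Z$ solve (4), with $0\preceq Z\preceq I$ on the window at $0$. Then $\underline zI\preceq Z\preceq\bar zI$ on the window at $\Lambda$, for some $0\le\underline z\le\bar z\le1$ with $\bar z-\underline z\le1-c$.

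*Proof of Theorem 1:* We (i) bound both $X$ and $X^{-1}$ by solutions of (4), and (ii) apply Theorem 2 to these bounds.

*Step (i):* This step needs only Assumption 1 and the existence of $X^*$. The algorithm is unchanged by the substitution $A\to B$, $X\to(X^*)^{-1/2}X(X^*)^{-1/2}$. So we may assume $A=B$ and $X^*=I$.

Consider an update of processor $i$. Write $X$ for the values it uses and $Y$ for $\tilde X_i(t)$. With $M_j=YB_{ij}X_j^{-1/2}-B_{ij}X_j^{1/2}$,
$$0\preceq\sum_jM_jM_j^\dagger=YR_i(X)Y-Y\Pi_i-\Pi_iY+\sum_jB_{ij}X_jB_{ij}^\dagger.$$
Since $YR_i(X)Y=C_i(X)$, this says $\Pi_iY+Y\Pi_i\preceq\sum_KKX_jK^\dagger$. Solving a Lyapunov equation preserves order, so $Y\preceq S_i(X)$. The same argument for $(B^\dagger,X^{-1},Y^{-1})$ gives $Y^{-1}\preceq S_i(X^{-1})$.

By the properties of $\#_\alpha$, both $X(t)$ and $X(t)^{-1}$ therefore satisfy (4) with $\preceq$ in place of equality. Since scalar matrices solve (4), the smallest interval containing the eigenvalues on the window at $t$ can only shrink as $t$ grows.

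*Step (ii):* Let this interval be $[\underline x,\bar x]$ at $t=0$, and suppose $\kappa=\bar x/\underline x>1$. Let $Z$ solve (4) with $Z=(X-\underline xI)/(\bar x-\underline x)$ on the window at $0$. Then
$$X(t)\preceq\underline xI+(\bar x-\underline x)Z(t),\qquad X(t)^{-1}\preceq\underline x^{-1}I-(\underline x^{-1}-\bar x^{-1})Z(t).$$
On the initial window, the first is an equality and the second follows from convexity of $1/x$. Both persist by Step (i), because the right sides solve (4). Theorem 2 now gives
$$\kappa(\Lambda)\le\big(1+(\kappa-1)\bar z\big)\big(1-(1-\kappa^{-1})\underline z\big)\le1+(\kappa-1)\bar z(1-\underline z),$$
where we used $1+(\kappa-1)\bar z\ge\kappa\bar z$. Moreover,
$$\bar z(1-\underline z)\le(1-c/2)^2\le e^{-c}.$$
Restarting at each multiple of $\Lambda$ proves the rate. Take $\rho$ to be the common point of the nested intervals. ∎

*Remark 1: (Step Size Selection)* The choice $\alpha_i=1/(T_1+2)$ gives $\theta\ge1/e$, so (2) becomes polynomial in $T$. Example 2 shows that the factor $1/\theta$ cannot be removed for general step sizes.

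*Remark 2: (Role of the Gap)* Step (i) shows that $\tilde X=S(X)+O(\|X-I\|^2)$ near $X^*=I$. The synchronous algorithm with a common step size thus has a local mode with multiplier $1-\alpha\gamma$, so the dependence of (2) on $\gamma$ is optimal up to logarithms. Note that $\gamma$ and $\pi_{\min}$ belong to the balanced matrix and may be very small. We do not claim polynomial time for every input.

### C. Convergence of the Consensus Process

Below, $\psi$ and $\varphi$ are unit vectors, each supported on one block. Let
$$f_\psi=\int_0^\infty e^{-u\Pi}\psi\psi^\dagger e^{-u\Pi}du,\qquad w_k(\psi,\varphi)=\psi^\dagger(S^kf_\varphi)\psi\ge0.$$
Then $\langle f_\psi,Z\rangle=\frac12\psi^\dagger Z\psi$ and $f_\psi\preceq I/(2\pi_{\min})$. Consequently,
$$w_k=2\langle f_\psi,S^kf_\varphi\rangle,\quad\langle f_\psi,I\rangle=\tfrac12,\quad\langle f_\psi,f_\psi\rangle\le\frac1{4\pi_{\min}},\quad w_k\le\frac1{2\pi_{\min}}.$$

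*Lemma 2:* For all such $\psi,\varphi$:

(a) $S^mf_\varphi\preceq2I$.

(b) $w_k(\psi,\varphi)\ge1/4$ for some $k\in[k_0,4k_0]$.

*Proof:* Let $\mu_\lambda$ be the squared norm of the component of $f_\psi$ in the $\lambda$-eigenspace of $S$. Since $m-1$ is odd and $w_{m-1}(\psi,\psi)\ge0$,
$$\textstyle\sum_{\lambda<0}|\lambda|^{m-1}\mu_\lambda\le\sum_{\lambda>0}\lambda^{m-1}\mu_\lambda.$$
Therefore
$$\langle f_\psi,S^mf_\psi\rangle\le2\sum_{\lambda>0}\lambda^{m-1}\mu_\lambda\le2\Big(\frac14+\frac{e^{-\gamma(m-1)}}{4\pi_{\min}}\Big)\le1.$$
As $m$ is even, Cauchy–Schwarz gives $w_m(\psi,\varphi)\le2$, which is (a).

For (b), expand the power $4k_0$ of $(\mathrm{Id}+S)/2$:
$$\sum_k2^{-4k_0}\binom{4k_0}{k}w_k\ge\frac12-\frac{e^{-2\gamma k_0}}{2\pi_{\min}}\ge\frac12-2^{-20}.$$
By Hoeffding's inequality, the terms with $k<k_0$ contribute at most $e^{-k_0/2}/(2\pi_{\min})\le e^{-5}/2$. Here we used $k_0\ge10(m+1)$, $\pi_{\min}\le1/2$ and $\gamma\le2$. This proves (b). ∎

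The next lemma controls the failure of an update to commute with $\Pi$.

*Lemma 3:* Let $V=S_i(Z)$ and $E=e^{-u\Pi_i}$. For every row vector $\mathbf l$,
$$\sum_K\int_0^\infty\|\mathbf l(EV-VE)K\|^2du\le4\sum_K\int_0^\infty\|\mathbf l(EKZ_j-VEK)\|^2du.$$

*Proof:* Put $\mathbf g(u)=\mathbf l(EV-VE)$ and $\mathbf e_K(u)=\mathbf l(EKZ_j-VEK)$. By the Lyapunov equation for $V$,
$$\textstyle\sum_K\mathbf e_KK^\dagger=\mathbf lE(\Pi_iV+V\Pi_i)-2\mathbf lVE\Pi_i=\mathbf g\Pi_i-\mathbf g',$$
where $\mathbf g'=d\mathbf g/du$. Since $\sum_KKK^\dagger=2\Pi_i$,
$$\sum_K\|\mathbf e_K\|^2\ge\|(\mathbf g\Pi_i-\mathbf g')(2\Pi_i)^{-1/2}\|^2\ge\tfrac12\mathbf g\Pi_i\mathbf g^\dagger-\tfrac12\tfrac{d}{du}\|\mathbf g\|^2.$$
Integrate, using $\mathbf g(0)=\mathbf g(\infty)=0$ and $\sum_K\|\mathbf gK\|^2=2\mathbf g\Pi_i\mathbf g^\dagger$. ∎

*Proof of Theorem 2:* Clearly $0\preceq Z(t)\preceq I$ for all $t$. Fix $\psi,\varphi$ and slots $s,s'$ in the window at $\Lambda$. It suffices to prove
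$$\sigma+\sigma'\ge c,\qquad\text{where }\ \sigma=\psi^\dagger Z(s)\psi,\quad\sigma'=\varphi^\dagger(I-Z(s'))\varphi.$$
The proof has four steps:

(i) We join $\psi$ to $\varphi$ by operator products and send a walker along each product from either end.

(ii) We show that the walkers often use the same update.

(iii) We bound the products obtained by inserting the values that a walker sees.

(iv) At a common update, we write the original product as a sum of such terms.

*Step (i):* Take $k$ from Lemma 2(b). A *word* is a sequence $(u_0,K_1,u_1,\dots,K_k,u_k)$, where $u_p>0$ and $K_p$ is a letter from $i_{p-1}$ to $i_p$. The blocks $i_0$ and $i_k$ are those of $\psi$ and $\varphi$. Put $E_p=e^{-u_p\Pi_{i_p}}$, and define the scalar
$$W=\psi^\dagger E_0K_1E_1\cdots K_kE_k\varphi.$$
Integration over words means summing over letters and integrating over the $u_p$. By (3),
$$\textstyle\int|W|^2=w_k(\psi,\varphi)\ge1/4.\tag{5}$$

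Extend the schedule by letting every processor update, without delay, in every negative slot. Let the *coins* $\xi(p,t)$ be independent and uniform on $[0,1]$. Slot $t$ is a *success at position $p$* if $t\in\mathcal T_{i_p}$ and $\xi(p,t)\le\alpha_{i_p}$.

The left walker has arrival times $a_p$ and departure times $d_p$. Here $a_0=s$, the slot $d_p$ is the last success at position $p$ strictly before $a_p$, and
$$a_{p+1}=d_p-\tau^{(i_p)}_{i_{p+1}}(d_p).$$
The right walker uses the same coins. It starts from $a'_k=s'$, defines $d'_p$ from $a'_p$ in the same way, and moves to
$$a'_{p-1}=d'_p-\tau^{(i_p)}_{i_{p-1}}(d'_p).$$
Both walkers move backward in time. Note that $a_p$ depends only on coins at positions below $p$, and $a'_p$ only on coins at positions above $p$.

*Step (ii):* For $m\le p\le k-m-1$, let $\mathcal M_p=\{d_p=d'_p\ge0\}$. These events are disjoint, because $d_p$ strictly decreases in $p$ while $d'_p$ strictly increases. We claim that, for every word, their union $\mathcal M$ satisfies
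$$\Pr(\mathcal M)\ge\theta/8.\tag{6}$$

Each step of a walker takes at least one slot, and at most $T/\alpha$ slots in expectation. Our parameters satisfy
$$k-m-1-T_1\ge8(m+1)T/\alpha,\qquad\Lambda-T_1-2T/\alpha\ge8kT/\alpha.$$
By Markov's inequality, each of the following fails with probability at most $1/8$:
$$a_m\ge a'_m,\qquad a_{k-m-1}<a'_{k-m-1},\qquad a_k\ge2T/\alpha,\qquad a'_0\ge2T/\alpha.$$
If all four hold, there is $p\in[m,k-m-2]$ with $a_p\ge a'_p$ and $a_{p+1}<a'_{p+1}$. Define
$$\mathcal N_p=\{2T/\alpha\le a'_p\le a_p,\ \ d_p\le a'_p+T_1\},$$
and define $\mathcal N'_p$ by exchanging the walkers. If $d_p\le d'_{p+1}$, then $d_p\le a'_p+T_1$ and $\mathcal N_p$ occurs. Otherwise $d'_{p+1}<d_p\le a_{p+1}+T_1$ and $\mathcal N'_{p+1}$ occurs. Hence
$$\sum_{p=m}^{k-m-1}(\Pr\mathcal N_p+\Pr\mathcal N'_p)\ge1/2.$$

Now condition on the coins at all positions other than $p$. This fixes $a_p$ and $a'_p$. Suppose $2T/\alpha\le a'_p\le a_p$. The following three events at position $p$ are independent:

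- There is no success in $(a'_p+T_1,a_p)$. This is $\mathcal N_p$.
- There is no success in $[a'_p,a'_p+T_1]$. This has probability at least $\theta$.
- There is a success in $[0,a'_p)$. This has probability at least $1/2$, by Markov's inequality.

Together they imply $\mathcal M_p$. Thus $\Pr\mathcal M_p\ge\frac\theta2\Pr\mathcal N_p$, and likewise for $\mathcal N'_p$. Averaging the two bounds and summing over $p$ gives (6).

*Step (iii):* Let $\nu$ be the first position with $d_\nu<0$, or $\infty$ if there is none. Put
$$V_p=\tilde Z_{i_p}(d_p)\ \ (p<\nu),\qquad V_\nu=Z_{i_\nu}(\min\{a_\nu,0\}).$$
Then $0\preceq V_p\preceq I$, and $V_p$ depends only on $i_0,\dots,i_p$ and the coins at positions up to $p$. Unrolling (4) at one processor shows that the mean $\bar V_p$ of $V_p$ over the coins at position $p$ is $Z_{i_p}(a_p)$. So, for $p<\nu$,
$$V_p=\sum_{K_{p+1}}\int E_pK_{p+1}\bar V_{p+1}K_{p+1}^\dagger E_p\,du_p.\tag{7}$$

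Let $q=k-m$. For $0\le p\le q$ define
$$\mathbf l_p=\psi^\dagger E_0K_1\cdots E_{p-1}K_p,\qquad G_p=E_pK_{p+1}\cdots E_{q-1}K_q,$$
$$\mathbf h_p=\mathbf l_{p\wedge\nu}V_{p\wedge\nu}G_{p\wedge\nu},\qquad\mathbf h_{-1}=0,$$
where $p\wedge\nu=\min\{p,\nu\}$. Regard these row vectors as elements of $L^2$ of the coins and the prefix $(u_0,\dots,K_q)$, whose endpoint is free. Write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the inner product and norm. Since $S(I)=I$, integrating $G_pG_p^\dagger$ over its variables gives $I$.

Call a function *$p$-adapted* if it equals $\mathbf gG_p$, where $\mathbf g$ depends only on $u_0,\dots,K_p$ and the coins at positions up to $p$. By (7), the increment
$$\mathbf h_{p+1}-\mathbf h_p=1_{\{p<\nu\}}\,\mathbf l_p(E_pK_{p+1}V_{p+1}-V_pE_pK_{p+1})G_{p+1}\tag{8}$$
is orthogonal to every $p$-adapted function. These include $\mathbf h_0,\dots,\mathbf h_p$ and $\mathbf l_q$. In particular, the increments are mutually orthogonal, and
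$$\sum_{p=0}^q\|\mathbf h_p-\mathbf h_{p-1}\|_2^2=\|\mathbf h_q\|_2^2\le(\mathbf h_q,\mathbf l_q)=(\mathbf h_0,\mathbf l_q)=\sigma.\tag{9}$$
For the inequality, split according to the value $p$ of $q\wedge\nu$, integrate out $G_p$, and use $V_p^2\preceq V_p$.

Let $\mathbf b=E_qK_{q+1}\cdots K_kE_k\varphi$ be the rest of the word. Integrating $\mathbf b\mathbf b^\dagger$ gives a block of $S^mf_\varphi$. Lemma 2(a) therefore yields
$$\textstyle\mathbb E\int|\mathbf h\mathbf b|^2\le2\|\mathbf h\|_2^2\tag{10}$$
for every function $\mathbf h$ of the prefix and the coins.

Put $H_p=\mathbf h_p\mathbf b$. There are at most $2^J$ increments, so each $H_p$ is a sum over dyadic intervals of increments, with at most one interval from each of $J+1$ levels. By orthogonality, the intervals of any one level have total squared norm at most $\sigma$. Cauchy–Schwarz and (10) give
$$\mathbb E\int\max_{p\le q}|H_p|^2\le2(J+1)^2\sigma.\tag{11}$$

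For $p<q$, define also
$$U_p=1_{\{p<\nu\}}\,\mathbf l_p(E_pV_p-V_pE_p)K_{p+1}G_{p+1}\mathbf b.$$
Apply (10), then Lemma 3, then Jensen's inequality to pass from $\bar V_{p+1}$ to $V_{p+1}$ in (8). This gives $\mathbb E\int|U_p|^2\le8\|\mathbf h_{p+1}-\mathbf h_p\|_2^2$. By (9),
$$\textstyle\sum_p\mathbb E\int|U_p|^2\le8\sigma.\tag{12}$$

*Step (iv):* The process $I-Z$ also solves (4), and the adjoint of a word is a word from $\varphi$ to $\psi$. Step (iii) therefore applies to the right walker and $I-Z$. After complex conjugation, it gives scalars $H'_p$, for $p\ge m$, that satisfy (11) with $\sigma'$ in place of $\sigma$.

On $\mathcal M_p$, both walkers use the update $V_p=\tilde Z_{i_p}(d_p)$. Writing $\mathbf r_p=K_{p+1}E_{p+1}\cdots K_kE_k\varphi$, we have on this event
$$H_p=\mathbf l_pV_pE_p\mathbf r_p,\qquad H'_p=\mathbf l_pE_p(I-V_p)\mathbf r_p,\qquad U_p=\mathbf l_p(E_pV_p-V_pE_p)\mathbf r_p.$$
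Their sum is $\mathbf l_pE_p\mathbf r_p=W$. The events $\mathcal M_p$ are disjoint, so (5), (6), (11) and (12) give
$$\sqrt{\frac{\theta}{32}}\le\Big(\mathbb E\int|W|^21_{\mathcal M}\Big)^{1/2}\le\sqrt2(J+1)(\sqrt\sigma+\sqrt{\sigma'})+\sqrt{8\sigma}\le2(J+3)\sqrt{\sigma+\sigma'}.$$
Hence $\sigma+\sigma'\ge c$. ∎

### D. Reducible Matrices

Without irreducibility, the balancing need not exist or be unique up to a scalar. The next result covers these cases, but gives no rate.

*Theorem 3:* Under Assumptions 1 and 2, $X(t)$ converges to a positive definite matrix if and only if $A$ has a balancing. The limit is then a balancing.

*Proof:* A positive definite limit is fixed by every update, so it balances $A$. Conversely, suppose a balancing exists, and normalize as in Step (i) of the proof of Theorem 1. By that step, the iterates stay in a compact set of positive definite matrices, and for $t\in\mathcal T_i$,
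$$\Delta_i(t):=(1-\alpha_i)X_i(t)+\alpha_iS_i(X^{(i)}(t))-X_i(t+1)\succeq0.$$
We first show that $\Delta_i(t)\to0$.

Let $P$ be the orthogonal projection onto an invariant family. Then
$$\|PB\|_F^2=\operatorname{tr}(P\Pi)=\|BP\|_F^2=\|PBP\|_F^2,$$
so $P$ commutes with $B$. Thus $B$ is an orthogonal direct sum of block irreducible parts, and compression to a part commutes with $S$.

Compress all matrices to one part. Let $\chi(t)$ be the largest eigenvalue of $X$ on the window at $t$. It is nonincreasing and bounded below. Fix $t\in\mathcal T_i$, and put $Q(s)=\chi(t)I-X(s)$ for $s\ge t-T_1$. Then $Q\succeq0$, it satisfies (4) with $\succeq$ in place of equality from time $t$ on, and $Q_i(t+1)\succeq\Delta_i(t)$.

Let $\beta=\min_j(1-\alpha_j)$. For $s\ge t$ we have $Q(s+1)\succeq\beta Q(s)$. Also, every processor updates in $[s+T_1,s+T-1]$, using values no older than $s$. Hence
$$Q(s+T)\succeq\alpha\beta^{2T}\cdot\tfrac12(\mathrm{Id}+S)Q(s).$$
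On an irreducible part, the powers of $\frac12(\mathrm{Id}+S)$ converge to the projection onto multiples of $I$. So some fixed power $r$ maps every $Q\succeq0$ above a fixed positive multiple of $\|Q\|I$. It follows that, for some $\eta>0$ independent of $t$,
$$\chi(t+1+rT+T_1)\le\chi(t)-\eta\|\Delta_i(t)\|.$$
Since $\chi$ converges, the compression of $\Delta_i(t)$ tends to zero. Summing traces over the parts proves $\Delta_i(t)\to0$.

Next,
$$\Delta_i\succeq(1-\alpha_i)X_i+\alpha_i\tilde X_i-X_i\#_{\alpha_i}\tilde X_i\succeq0.$$
The middle expression vanishes only when $\tilde X_i=X_i$, because $1-\alpha_i+\alpha_ix>x^{\alpha_i}$ for $x\ne1$. By compactness, $\tilde X_i(t)-X_i(t)\to0$ along $\mathcal T_i$, and so $X(t+1)-X(t)\to0$.

Every accumulation point is therefore a balancing, and it is approached by entire windows. Take one as $X^*$. The nested eigenvalue intervals of Step (i) shrink to $\{1\}$ along a subsequence, so $X(t)\to X^*$. ∎

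## V. Application to Mean-Square Stabilization

### A. Network with Multiplicative Noise

Consider subsystems with states $\mathbf x_i\in\mathbb C^{n_i}$ and local gain matrices $D_i$:
$$d\mathbf x_i=-\tfrac12D_i\mathbf x_i\,d\tau+\textstyle\sum_jM_{ij}\mathbf x_j\,d\omega_{ij},$$
where the $\omega_{ij}$ are independent Brownian motions. The second moments $P_i=\mathbb E\,\mathbf x_i\mathbf x_i^\dagger$ obey $\dot P=\mathcal L(P)$, with
$$\mathcal L_i(P)=-\tfrac12(D_iP_i+P_iD_i^\dagger)+\textstyle\sum_jM_{ij}P_jM_{ij}^\dagger.$$
For $n_i=1$ this is the linearization of the SIS model in [1], with infection rates $|M_{ij}|^2$ and curing rates $D_i$.

### B. Optimal Allocation of Damping

Given prices $w_i>0$, we seek the least cost $\sum_iw_i\operatorname{Re}\operatorname{tr}D_i$ that keeps all second moments bounded. The next result extends the scalar reduction used in [1].

*Proposition 1:* Let $A_{ij}=\sqrt{w_i}M_{ij}$, and suppose $A$ has a balancing $X^*$. The least cost is $F(X^*)$. For every positive definite $X\in\mathcal H$, the gains $D_i=w_i^{-1}R_i(X)X_i$ keep the second moments bounded at cost $F(X)$.

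*Proof:* The stated gains have cost $F(X)$ and give $\mathcal L(X^{-1})=0$. The moment flow preserves order, so it is bounded.

Conversely, suppose the flow is bounded. For $\epsilon>0$, the matrix $P=\int_0^\infty e^{-\epsilon\tau}e^{\tau\mathcal L}(I)\,d\tau$ is positive definite and satisfies $\mathcal L(P)\preceq\epsilon P$. Taking the trace of block $i$ against $w_iP_i^{-1}$ and summing gives
$$\textstyle\sum_iw_i\operatorname{Re}\operatorname{tr}D_i\ge F(P^{-1})-\epsilon\sum_iw_in_i.$$
Now use $F(P^{-1})\ge F(X^*)$ and let $\epsilon\to0$. ∎

Since $F(X(t))\le\kappa(t)F(X^*)$, any snapshot of Algorithm 1 gives feasible gains whose cost is within a factor $\kappa(t)$ of optimal. For block irreducible $A$, this factor is at most $1+\epsilon$ after (2) slots.

## VI. Examples

*Example 1:* Take two blocks of size two, with zero diagonal blocks and, for $h>0$,
$$A_{12}=\begin{bmatrix}\cosh h&\sinh h\\ \sinh h&\cosh h\end{bmatrix},\qquad A_{21}=A_{12}^{-1}.$$
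All rows and columns of $A$ have the same norm. Diagonal balancing therefore cannot improve on $\|A\|_F^2=4\cosh2h$. The block weights $X_1=A_{12}^{-2}$ and $X_2=I$ give $B_{12}=B_{21}=I$ and $F=4$. By Theorem 3, Algorithm 1 converges to a minimizer under every admissible schedule. The gain over diagonal balancing is the factor $\cosh2h$.

*Example 2:* Take two scalar blocks with $A_{12}=A_{21}=1$, zero diagonal, and a common step size. Both processors update in every slot, but each uses the other's value from the last multiple of $T_1+1$. Every $T_1+1$ slots, $\log(X_1/X_2)$ is multiplied by $2\theta-1$. For $\theta\le1/4$, reducing it by a factor $\epsilon$ takes $\Omega((T_1+1)\theta^{-1}\log(1/\epsilon))$ slots, although $\gamma=2$ and $\pi_{\min}=1/2$. Thus (2) has the correct exponential dependence on the delay bound. We do not claim that its polynomial factors in $T$ and $1/\alpha$ are sharp.
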